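# An Almost Linear Cache for Truly Sublinear Batched Counting of Conjunctions of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of records that satisfy a conjunction of $n$ conditions can be found by scanning all $R$ records. It can also be looked up in a cache such as the *AD*tree, which may need on the order of $M^n$ entries for $M$ attributes. This paper shows that, for batches of queries, both costs can be avoided without any assumption on the distribution of the data.

Fix $n$ and $\delta>0$, and let $M$ be at most a fixed power of $R$. We give a deterministic cache that is built in time $O(MR^{1+\delta})$ and answers any batch of $Q$ queries exactly in time $O(QR^{1-\varepsilon}+AR^{1+\delta})$. Here $\varepsilon>0$ is a constant, and $A\le M$ is the number of attributes that occur after the first two conditions of a query. The bound counts all computation, and the batch may be an arbitrary sparse selection of conjunctions. For $n\ge3$ the proof uses a 2026 bound on rectangular matrix multiplication.

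One consequence is that a greedy learner can obtain the fixed-order contingency tables for all $M$ candidate attributes, of bounded arity, in polynomially less time than one pass over the data. The result is asymptotic and $\varepsilon$ is very small. An isolated query with three or more conditions is not accelerated.

## 1. Counting Without Scanning

Feature selectors, rule learners and Bayes net learners spend much of their time counting. Moore and Lee (1998) asked whether the speed of precomputed counts can be had at a tolerable cost in memory. Their *AD*tree achieves this when the attributes are skewed or correlated. They left open the case of many dense, weakly correlated attributes. There, even a tree cut off at depth $n$ has on the order of $M^n$ nodes, and the alternative is to scan the records once for each count.

We show that in this case too an almost linear cache saves a polynomial factor over scanning, provided that counts are requested in batches.

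### 1.1 Queries and Batches

A dataset has $R$ records and $M$ attributes $a_1,\ldots,a_M$. Attribute values are ordered and fit in a machine word. A *condition* requires one attribute to lie in an interval, so it covers both equality tests on symbols and thresholds on numbers. A *query of order $n$* is a list of $n$ conditions. Its *count* is the number of records that satisfy them all.

A *batch* is a set of $Q$ queries presented together. The caller chooses the order of the conditions within each query. We write $A$ for the number of distinct attributes that occur in third or later position anywhere in the batch.

All algorithms are deterministic and run on a word RAM with $\Theta(\log R)$-bit words. Batches have size polynomial in $R$. Hidden constants may depend on the fixed parameters.

### 1.2 The Result

**Theorem 1.** *For every integer $n\ge1$ and all $C,\delta>0$ there is an $\varepsilon>0$ with the following property. For any dataset with $M\le R^C$, a cache can be built in time and space $O(MR^{1+\delta})$ from which the exact counts of any batch of order $n$ are computed in time*

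$$O\big(QR^{1-\varepsilon}+AR^{1+\delta}\big). \tag{1}$$

The second term is little more than the cost of reading $A$ columns once. If $Q\ge AR^{2\delta}$, the time per query is polynomially below $R$. Successive batches may depend on earlier answers.

For $n\ge 3$ we rely on one recent result. Let $\omega(1,s,1)$ be the exponent of multiplying a $K\times K^s$ matrix by a $K^s\times K$ matrix. Over fields of characteristic zero,

$$\omega(1,s,1)\le 1+s+\frac1{4s}\qquad (s>1/2). \tag{2}$$

This is Equation (1.1) of Alman, Nogler and Vassilevska Williams (2027). They credit it to 2026 work of Uznański and others, which builds on the bound $\omega\le 9/4$ (Open[]()AI, 2026).

The exponent is symmetric in the three dimensions. A fixed rational identity, applied recursively with its denominators cleared, adds only $O(\log K)$ bits to the numbers involved. So for a fixed integer $s\ge1$, with $K\le R$ and integer entries of $O(\log R)$ bits,

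$$\text{a } K^s\times K \text{ matrix is multiplied by a } K\times K \text{ matrix in time } O\big(K^{s+1+1/(2s)}\big). \tag{3}$$

### 1.3 Instances and Requests

An *instance of order $n$* consists of tables $X_1,\ldots,X_n$ whose rows are 0/1 vectors of length $R$. Its *size* is the largest number of rows in any table. A *request* names one row of each table. Its *answer* is the number of positions, still called records, at which all $n$ rows contain 1. For a batch of requests, $A$ denotes the number of distinct rows named in $X_3,\ldots,X_n$.

**Theorem 2.** *For every $n\ge1$ and all $\sigma,\delta>0$ there is an $\varepsilon>0$ such that an instance of order $n$ and size at most $R^\sigma$ can be preprocessed in time $O(R^{\sigma+1+\delta})$, after which any batch is answered within the time (1).*

If every request used the same row name in $X_1$ and $X_2$, we could multiply those tables in advance and lower the order by one. We will arrange this one digit of the name at a time.

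Fix $0<\rho\le 1/10$ and put $S=\lceil R^\rho\rceil$. An instance has *$\ell$ private digits* if the rows of $X_1$ and $X_2$ are named $(c,u_1,\ldots,u_\ell)$ and $(c,v_1,\ldots,v_\ell)$, with digits in $\{1,\ldots,S\}$, and each request uses the same *common label* $c$ in both.

**Lemma 3.** *For every $n\ge2$ and $0<\eta\le\rho$ there is an $\varepsilon_0>0$ such that the following holds for large $R$. Take an instance of order $n$ and polynomial size $N$, with $\ell\ge1$ private digits. In time $O(NRS^4)$ we can build some auxiliary arrays and at most $R^\eta$ child instances of order $n$ such that:*

- *Each child has $\ell-1$ private digits and size at most $NR^\eta$.*
- *A batch of $Q$ requests is answered by sending one batch of $Q$ requests to each child, with the same value of $A$, and doing $O(QR^{1-\varepsilon_0}+AR^{1+\eta})$ further work.*

The proof has three parts. Section 2 writes a count as the trace of a product of matrices. Section 3 splits the product of the first two matrices into a part with one shared address and a correction of low rank. Section 4 makes the shared address about as short as one digit.

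## 2. Reduction I: From Records to Matrices

We use the construction of Behrend (1946) and Ruzsa and Szemerédi (1978), in its version for longer cycles (Alon, 2002).

**Lemma 4.** *Fix integers $n\ge2$ and $s\ge 1$. For large $K$ there is a way to place any $n$ vectors $x_1,\ldots,x_n$, of a certain length $\Omega(K^{2-1/s})$, into $K\times K$ matrices $Y_1,\ldots,Y_n$ so that*

$$\sum_r x_1(r)\cdots x_n(r)=\operatorname{tr}(Y_1\cdots Y_n).$$

*Each $Y_j$ holds the entries of $x_j$ at fixed positions and is zero elsewhere.*

*Proof.* Put $m=\lfloor (K/2n)^{1/(2s)}/n\rfloor$. Consider the integers with $2s$ digits in base $nm$, all digits being less than $m$. Keep those with the most common sum of squared digits. They form a set $D\subseteq[0,K/2n]$ with

$$|D|\ge m^{2s-2}/(2s)=\Omega(K^{1-1/s}).$$

Suppose $d_1+\cdots+d_{n-1}=(n-1)d_n$ with all $d_j\in D$. No carries occur, so the same equation holds for the digit vectors. These lie on a sphere, so they are all equal.

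Label the records by pairs $(i,d)$ with $0\le i<\lfloor K/2\rfloor$ and $d\in D$. For $j<n$, put $x_j(i,d)$ at position $(i+(j-1)d,\ i+jd)$ of $Y_j$. Put $x_n(i,d)$ at position $(i+(n-1)d,\ i)$ of $Y_n$. In each matrix the position determines the record.

A nonzero term of the trace is a closed walk that rises by $d_1,\ldots,d_{n-1}$ and then falls by $(n-1)d_n$. All the $d_j$ are therefore equal, and the walk uses the $n$ entries of one record. Each record gives exactly one such walk. ∎

We cut the $R$ records into groups of this length, padding the last with zeros. Provided $K^2\le R$, there are $O(RK^{-2+1/s})$ groups. Each row of $X_j$ then has one matrix $Y_{j,g}$ for each group $g$, and the answer to a request is

$$\sum_g \operatorname{tr}(Y_{1,g}Y_{2,g}\cdots Y_{n,g}). \tag{4}$$

The gain is that the first two tables now share a summation index on which no other table depends. We will shorten the range of that index.

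## 3. Reduction II: One Address for Two Digits

### 3.1 Parameters

Let $\theta\le\eta/10$ be the reciprocal of an integer. Let $t$ be a sufficiently large integer constant, depending only on $n,\rho,\eta,\theta$. Put

$$h=t^3,\qquad L=\frac{2th}{\theta},\qquad \zeta=\frac{\theta^4}{8t^2\ln L},\qquad s=\Big\lceil \frac3\zeta\Big\rceil .$$

Let $k$ be the least integer with $t^{(1-4\theta)hk}\ge S$, and put $H=hk$. Thus $k$ and $H$ are $\Theta(\log R)$, and the other parameters are constants. We divide the coordinates $1,\ldots,H$ into $k$ *blocks* of length $h$.

For $\beta\in\{0,\ldots,L-1\}^k$, write $|\beta|$ for the sum of its entries. Call block $l$ *active* for $\beta$ if $\beta_l\ge th$. With $\mu=k(L-1)/2$, define two disjoint subsets of $\{0,\ldots,L-1\}^k$:

$$\begin{aligned}
B&=\{\beta:\ \big||\beta|-\mu\big|\le\theta H/2,\ \text{and at most }\theta k\text{ blocks are inactive}\},\\
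\Gamma&=\{\gamma:\ |\gamma|<\mu-\theta H/2\}.
\end{aligned}$$

Put $K=|B|$ and $I=|\Gamma|$. We use these values of $K$ and $s$ in Section 2. Appendix A proves the following estimates.

**Lemma 5.** *For sufficiently large $t$, and then sufficiently large $R$:*

- *(a) There are $S$ words in $\{0,\ldots,t-1\}^H$ at pairwise Hamming distance greater than $3\theta H$.*
- *(b) $I\le 2K^{1-\zeta}$, and $K\ge R^\kappa$ for a constant $\kappa>0$.*
- *(c) $s\ge n$, both $K^s$ and $(2L)^k$ are at most $e^H$, and $120^H\le R^{\eta/2}$.*
- *(d) $t^{(1+\theta)H}\le S^{1+6\theta}$.*

We write $\bar u$ for the word that (a) assigns to the digit $u$.

### 3.2 Selecting a Digit with a Polynomial

For a digit $u$ and $\beta\in B$, define a polynomial $\phi_{u,\beta}(w)$ as follows. It involves only those of $w_1,\ldots,w_H$ that lie in active blocks, and has degree less than $t$ in each. On the grid $\{0,\ldots,t-1\}^H$ it equals 1 if $w$ differs from $\bar u$ in at most $\theta H$ active coordinates, and 0 otherwise.

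Lagrange interpolation gives a unique such polynomial. Its coefficients become integers when multiplied by $\Delta=((t-1)!)^H$.

**Lemma 6.** *For any digits $u,u'$, every monomial of*

$$\psi(\tau)=\phi_{u',\beta}(\bar u+\tau)-[u'=u]$$

*involves more than $\theta H$ of the variables $\tau_1,\ldots,\tau_H$.*

*Proof.* At most $\theta H$ coordinates are inactive, so different words differ in more than $2\theta H$ active coordinates. Hence $\phi_{u',\beta}$ equals $[u'=u]$ at every grid point within distance $\theta H$ of $\bar u$.

Take any set $U$ of at most $\theta H$ coordinates, and set the variables outside $U$ to zero. What remains of $\psi$ has degree less than $t$ in each variable, and it vanishes on a grid with $t$ values per variable. It is therefore the zero polynomial. So no monomial of $\psi$ has all its variables in $U$. ∎

### 3.3 The Subtraction Identity

Take two families of integer vectors $x_1,\ldots,x_S$ and $y_1,\ldots,y_S$, with entries indexed by $B$. Introduce one variable $z_l$ for each block. The expressions $zw$ and $w/z$ mean that each coordinate of $w$ is multiplied or divided by the variable of its block. Encode the families as

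$$F(z,w)=\sum_{\beta\in B}z^{\beta}\sum_{u'}x_{u'}(\beta)\,\phi_{u',\beta}(w/z),\qquad
G(z,w)=\sum_{\beta\in B}z^{-\beta}\sum_{v'}y_{v'}(\beta)\,\phi_{v',\beta}(w).$$

For a pair of digits $(u,v)$, we consult both encodings at the one address

$$w_z=z\bar u+\bar v .$$

Vandermonde interpolation gives rational constants $\lambda_1,\ldots,\lambda_{2L-1}$ with $\sum_j\lambda_j\,j^{e}=[e=0]$ for all integers $e$ with $|e|<L$. Put $Z=\{1,\ldots,2L-1\}^k$ and $\lambda_z=\prod_l\lambda_{z_l}$.

**Lemma 7.** *For each pair $(u,v)$ there are vectors $e,e'\in\Delta^{-1}\mathbb Z^{\Gamma}$ such that*

$$\langle x_u,y_v\rangle=\sum_{z\in Z}\lambda_z\,F(z,w_z)\,G(z,w_z)\;-\;\langle e,e'\rangle. \tag{5}$$

*The vector $e$ depends only on $u,v$ and the first family. The vector $e'$ depends only on $u,v$ and the second family.*

*Proof.* We have $w_z/z=\bar u+\bar v/z$. Apply Lemma 6 with $\tau=\bar v/z$. The terms $[u'=u]$ contribute $\sum_\beta x_u(\beta)z^\beta$ to $F(z,w_z)$.

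Every other term lowers the exponent $\beta$ to some $\gamma$. Only active blocks are lowered, each by at most $(t-1)h$, so $\gamma$ has no negative entry. The total decrease exceeds $\theta H$, so $|\gamma|<\mu-\theta H/2$. Thus $\gamma\in\Gamma$, and

$$F(z,w_z)=\sum_{\beta\in B}x_u(\beta)z^\beta+\sum_{\gamma\in\Gamma}e(\gamma)z^\gamma .$$

The same argument, centered at $\bar v$ with $\tau=z\bar u$, gives

$$G(z,w_z)=\sum_{\beta\in B}y_v(\beta)z^{-\beta}+\sum_{\gamma\in\Gamma}e'(\gamma)z^{-\gamma}.$$

Since $B$ and $\Gamma$ are disjoint, the constant term of the product is $\langle x_u,y_v\rangle+\langle e,e'\rangle$. Every exponent in the product lies strictly between $-L$ and $L$, so the weights $\lambda_z$ extract that constant term. ∎

As in the *AD*tree, the wanted number is a shared quantity minus a smaller correction. Here the correction has $I$ terms in place of $K$.

### 3.4 Applying the Identity to a Request

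Identify the column index of $Y_{1,g}$, which is also the row index of $Y_{2,g}$, with $B$.

Fix a group $g$, a matrix row $i$, and all of a row name in $X_1$ except its last digit $u$. As $u$ varies, row $i$ of $Y_{1,g}$ runs through a family $x_1,\ldots,x_S$. We call this family a *slice* and write $F_{g,i}$ for its encoding. In the same way, column $i$ of $Y_{2,g}$ gives a slice with encoding $G_{g,i}$. The notation suppresses the fixed parts of the row names.

Consider a request with last digits $(u,v)$. Let $E_g$ be the $K\times I$ matrix whose rows are the vectors $e$ of its slices in $X_1$. Let $E'_g$ be the $I\times K$ matrix whose columns are the vectors $e'$ of its slices in $X_2$.

To clear denominators, put $\hat F=\Delta F$ and $\hat G=\Delta(z_1\cdots z_k)^LG$. For each $z\in Z$ these are polynomials in $w$ with integer coefficients. For $\hat F$ this holds because $z^\beta$ cancels every negative power of $z$ in $\phi_{u',\beta}(w/z)$.

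Apply (5) to every entry of $Y_{1,g}Y_{2,g}$ in (4). The answer to the request becomes

$$\sum_{z\in Z}\frac{\lambda_z\,V_z}{\Delta^2(z_1\cdots z_k)^L}\;-\;\sum_g\operatorname{tr}\big(E'_g\,Y_{3,g}\cdots Y_{n,g}\,E_g\big), \tag{6}$$

where $V_z$ is the integer

$$V_z=\sum_{i_2,\ldots,i_n}\ \sum_g\ \hat F_{g,i_n}(z,w_z)\ \hat G_{g,i_2}(z,w_z)\prod_{j=3}^n Y_{j,g}[i_{j-1},i_j]. \tag{7}$$

When $n=2$ there is just one index $i_2$, and the products over $Y_3,\ldots,Y_n$ are empty.

## 4. Reduction III: Shortening the Address

In (7) the two digits enter only through $w_z$. However, $w_z$ has large coordinates and usually determines both digits. We shorten it by reducing modulo small primes. This is the technique of Kedlaya and Umans (2011), with the prime powers and Taylor expansions of Bhargava, Ghosh, Guo, Kumar and Umans (2022).

Let $p$ range over the primes up to $t^{1+\theta}$. Appendix A shows that

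$$2|V_z|<\prod_p p^H. \tag{8}$$

So it suffices to find $V_z$ modulo each $p^H$.

Let $\xi\in\{0,\ldots,p-1\}^H$ be $w_z$ reduced modulo $p$. Expand about $\xi$:

$$\hat F(z,w_z)=\sum_\alpha \hat F^{(\alpha)}(z,\xi)\,(w_z-\xi)^\alpha . \tag{9}$$

The Taylor coefficients $\hat F^{(\alpha)}(z,\xi)$ are integers. Every coordinate of $w_z-\xi$ is divisible by $p$, so terms with $|\alpha|\ge H$ vanish modulo $p^H$. At most $4^H$ terms remain. The same holds for $\hat G$.

We create one child instance for each choice of the following:

- a point $z\in Z$ and a prime $p$;
- exponents $\alpha,\alpha'$ with $|\alpha|,|\alpha'|<H$;
- matrix indices $i_2,\ldots,i_n$;
- two bit positions $b,b'$ of a residue modulo $p^H$.

The records of the child are the groups $g$, padded with zeros to length $R$. Its common label is $(c,\xi)$. Its tables are as follows.

| Table | Row name | Entry for record $g$ |
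|---|---|---|
| 1 | $((c,\xi),u_1,\ldots,u_{\ell-1})$ | bit $b$ of $\hat F^{(\alpha)}_{g,i_n}(z,\xi)\bmod p^H$ |
| 2 | $((c,\xi),v_1,\ldots,v_{\ell-1})$ | bit $b'$ of $\hat G^{(\alpha')}_{g,i_2}(z,\xi)\bmod p^H$ |
| $j\ge3$ | as in $X_j$ | $Y_{j,g}[i_{j-1},i_j]$ |

A request determines $\xi$ for each $z$ and $p$, and hence one request to each child. Multiply each child's answer by $2^{b+b'}(w_z-\xi)^{\alpha+\alpha'}$, and sum over the children with given $z$ and $p$. By (7) and (9), the result is congruent to $V_z$ modulo $p^H$.

By Lemma 5(c), the number of children is at most

$$O(\log^2R)\cdot(2L)^k\cdot16^H\cdot K^{n-1}\ \le\ O(\log^2R)\cdot120^H\ \le\ R^\eta .$$

In the first two tables, a digit with $S$ values has been replaced by a label with $p^H$ values. By Lemma 5(d), the size grows by a factor of at most $S^{6\theta}\le R^\eta$.

## 5. Computing Counts from the Cache

Besides the children, we store the matrices $Y_{j,g}$ for $j\ge3$. We also store $\Delta e$ and $\Delta e'$ for every slice and every pair $(u,v)$. Tabulating all pairs is affordable because a digit is short. Appendix B shows that everything is built in time $O(NRS^4)$.

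A batch is answered as follows.

> **AnswerBatch**(*instance*, *batch*)
> 1. For each child, translate the requests and answer them as one batch.
> 2. For each request, recover the integers $V_z$ by Chinese remaindering.
> 3. For each group $g$:
>    - Give each request a working matrix, initially its $\Delta E'_g$.
>    - For $j=3,\ldots,n$ and each row of $X_j$ named in the batch, stack the working matrices of the requests that name that row. Multiply the stack by that row's $Y_{j,g}$.
>    - For each request, compute the trace of its working matrix times $\Delta E_g$, and divide by $\Delta^2$.
> 4. Combine the results by (6).

### 5.1 Complexity of One Step

All numerators and denominators have $O(\log R)$ bits. Apart from the calls to the children, Steps 1, 2 and 4 take $QR^\eta\log^{O(1)}R$ time. Sorting the requests by the rows they name fits within the same bound.

Consider Step 3 for one group. Each working matrix has $I$ rows, so the $A$ stacks have $O(QI)$ rows in all. Cut each stack into slabs of $K^s$ rows, padding its last slab. This gives $O(QI/K^s+A)$ slabs, which we multiply using (3). Each trace needs only the $I$ diagonal entries of a product and costs $O(IK)$. By Lemma 5(b), one group therefore costs

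$$O\big(QK^{2-\zeta+1/(2s)}+AK^{s+1+1/(2s)}\big).$$

There are $O(RK^{-2+1/s})$ groups, and $3/(2s)\le\zeta/2$. The total for Step 3 is

$$O\big(QRK^{-\zeta/2}+ARK^s\big)=O\big(QR^{1-\kappa\zeta/2}+AR^{1+\eta}\big),$$

by Lemma 5(b) and (c). This proves Lemma 3 with $\varepsilon_0=\min(\kappa\zeta/2,\,1/2)$. ∎

Step 3 is the only place where batching is used. Many requests share each $K\times K$ matrix, so applying it to one vector costs little more than $K$. The correction needs only $I$ such vectors per request.

### 5.2 Removing All the Digits

*Proof of Theorem 2.* We use induction on $n$. For $n=1$, store the sum of each row.

Let $n\ge2$. We may assume that $\delta\le1$ and that $R$ is large. Put $\rho=\delta/10$. We prove the following by a second induction, on $\ell$.

> For all $\sigma',\delta'>0$ there is an $\varepsilon'>0$ such that instances of order $n$ with $\ell$ private digits and size at most $R^{\sigma'}$ can be preprocessed in time $O(S^4R^{\sigma'+1+\delta'})$, with batch time $O(QR^{1-\varepsilon'}+AR^{1+\delta'})$.

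If $\ell=0$, replace $X_1$ and $X_2$ by their entrywise product. Apply Theorem 2 for order $n-1$. The value of $A$ does not increase.

If $\ell\ge1$, let $\varepsilon''$ be the exponent supplied for $\ell-1$ digits and parameters $\sigma'+\delta'/3$ and $\delta'/3$. Having fixed $\varepsilon''$, apply Lemma 3 with

$$\eta=\min(\delta'/3,\ \varepsilon''/2,\ \rho).$$

There are at most $R^\eta$ children, each of size at most $R^{\sigma'+\delta'/3}$. Building and preprocessing them takes $O(S^4R^{\sigma'+1+\delta'})$ time. A batch takes

$$R^\eta\cdot O\big(QR^{1-\varepsilon''}+AR^{1+\delta'/3}\big)+O\big(QR^{1-\varepsilon_0}+AR^{1+\eta}\big).$$

So $\varepsilon'=\min(\varepsilon''/2,\varepsilon_0)$ works.

Finally, take an arbitrary instance of size at most $R^\sigma$. Use a single common label, and pad the first two tables to $S^\ell$ rows, where $\ell=\lceil\sigma/\rho\rceil$. The size is then at most $R^{\sigma+2\rho}$. With $\delta'=\rho$, preprocessing takes $O(R^{\sigma+1+7\rho})$ time, as required. ∎

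### 5.3 From Conditions to Rows

*Proof of Theorem 1.* Assume $\delta\le 1$. For each attribute, sort the records and cut the sorted list into $J=\lceil R^{\delta/8}\rceil$ runs of nearly equal length. A condition selects a segment of this list, which binary search locates. The segment consists of a *core* of consecutive whole runs, possibly empty, and a *fringe* of $O(R/J)$ records.

Let each of $X_1,\ldots,X_n$ contain the indicator vectors of all $O(MJ^2)$ possible cores. Let $\sigma$ be the least multiple of $\delta/4$ for which $R^\sigma$ is at least this number. Apply Theorem 2 with $\delta/4$ in place of $\delta$. Only finitely many values of $\sigma$ arise when $M\le R^C$, so one exponent serves for all of them. Preprocessing takes $O(MR^{1+\delta})$ time.

For each query, one request counts the records that lie in all $n$ cores. A batch names $O(AJ^2)$ rows of $X_3,\ldots,X_n$, so the requests are answered within (1).

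Any other matching record lies in a fringe. We scan the fringes and count each such record at the first fringe that contains it. This costs $O(R^{1-\delta/8})$ per query. ∎

## 6. Using the Cache for Machine Learning

Throughout this section $n$, $C$ and $\delta$ are fixed, and $M\le R^C$.

### 6.1 Greedy Search

Forward feature selection scores every attribute as an addition to the current set. Greedy choice of a parent in a Bayes net does the same. So do the specialization of a rule and the splitting of a decision tree node. Done directly, each such step reads all $MR$ entries in the worst case.

**Corollary 8.** *Suppose the attributes have bounded arity. After $O(MR^{1+\delta})$ preprocessing, given any set $P$ of fewer than $n$ attributes, the contingency tables of $P\cup\{a_i\}$ for all $i$ can be computed exactly in total time $O(MR^{1-\varepsilon})$, for a constant $\varepsilon>0$.*

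*Proof.* If $M\le R^{\delta/n}$, precompute all tables of order at most $n$. Otherwise use Theorem 1 with $\delta/(2n)$ in place of $\delta$. List the condition on $a_i$ first in each query, and pad short queries with vacuous conditions on $a_1$. Then $Q=O(M)$ and $A\le n$. The second term of (1) is $O(R^{1+\delta/(2n)})$, which is $O(MR^{1-\delta/(2n)})$. ∎

The sets $P$ may arrive one at a time and depend on previous answers. The corollary therefore applies to every step of a search whose order stays bounded.

### 6.2 Frequent Sets and Screened Candidates

A level-wise Frequent Set finder (Agrawal, Mannila, Srikant, Toivonen and Verkamo, 1996) produces one batch of candidates per level. If there are $Q$ candidates of size at most $n$ in all, their supports are found in time

$$O(MR^{1+\delta}+QR^{1-\varepsilon}).$$

This includes building the cache. The same bound holds for any list of candidate rules of order $n$, however it was selected.

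### 6.3 Weighted Counts and Moments

Suppose the entries are integers of polynomial magnitude. Split each column by sign and by binary digit. A sum of the form $\sum_r a_{i_1}(r)\cdots a_{i_n}(r)$ then reduces to $O(\log^nR)$ counts. After adjusting the constants, the bounds of Theorem 1 hold for these sums too. This covers integer record weights and the moments used in polynomial regression.

## 7. Alternative Methods

### 7.1 Why not use bit vectors or partial match structures?

Packing records into words is effective in practice (Karan, Eichhorn, Hurlburt, Iraci and Zola, 2018), but it saves only a logarithmic factor. Partial match structures handle conjunctions of unbounded order (Chan, 2017; Andoni, Jiang and Weinstein, 2025). In almost linear space, their polynomial savings require the number of attributes, or the number of unconstrained attributes, to be $O(\log R)$.

### 7.2 Why not use a data structure for matrix products?

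Counts of order two are entries of a matrix product. For $R\le M^{1/18}$, Alman and Vassilevska Williams (2026) answer them in time $O(R^{0.437})$ after $O(M^2/R^{0.063})$ preprocessing. Majdoddin (2026) widened the range. For $R\le\sqrt M$, Alman, Nogler and Vassilevska Williams (2027) obtain $O(M^{1.9997334})$ preprocessing and $O(M^{0.4997334})$ query time.

These are the closest earlier results. The general form of (5), stored products together with a few new ones, comes from them and from the identity of Schönhage (1981) on which they build. Reading a hidden value from a polynomial restricted to a line is standard in private information retrieval (Woodruff and Yekhanin, 2005).

Their savings per query are much larger than ours, but their preprocessing is nearly quadratic in $M$. They also do not directly handle sparse batches of higher order. One can split each conjunction into two halves, but a batch may contain about $Q$ different halves, and writing those down already costs $QR$.

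### 7.3 Why not use a hyperclique algorithm?

Polynomial savings for products of three or more factors were recently found for dense instances, refuting the hyperclique hypothesis (Fischer, 2026; Alman, Li, Pant, Pratt and Williams, 2026; Chan, Itakura, Ma and Yu, 2026). Those algorithms save time relative to the full product of the index sets. A learner may want only $M^2$ of the $M^n$ possible counts. We know of no published method that saves a polynomial factor over $QR$ for an arbitrary selection of that size and every fixed $n$.

Theorem 1 includes the dense setting, though with a far smaller saving. Take an $r$-uniform hypergraph on $V$ vertices and fix $m\ge r\ge2$. Use the vertices as records and the $(r-1)$-sets as attributes. For any list of $Q$ cliques of size $m$, we can count the extensions of each to a clique of size $m+1$ in total time

$$O(V^{r+\delta}+QV^{1-\varepsilon}).$$

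Taking all $m$-cliques gives a polynomial improvement on $V^{m+1}$. The bound also applies to lists that are much shorter.

## 8. Discussion

### 8.1 What about a single query?

For $n\le2$ we have $A=0$, so no batching is needed. For $n\ge3$, Step 3 reads every matrix of the rows named in $X_3,\ldots,X_n$, and an isolated query gains nothing. We do not know whether an almost linear cache can give truly sublinear running time for such a query.

### 8.2 How large is the saving?

It is very small, and it shrinks with each digit removed. The hidden constants are very large. We have not implemented the method and do not propose it as a replacement for the *AD*tree on datasets of ordinary size. Nor do we reach the *AD*tree's goal of time independent of $R$. The theorem shows that, with almost linear memory and preparation, a scan per count is unnecessary at every fixed order.

### 8.3 What is needed from matrix multiplication?

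The overhead in (3) must be smaller than the saving $K^\zeta$, while the slab height $K^s$ stays below $R^\eta$. The rate $1/(4s)$ in (2) allows both. Knowing only that $\omega(1,s,1)-s-1$ tends to zero would not suffice for our choice of parameters.

## Appendix A: Size Estimates

We take $t$ large enough that $t^\theta\ge2$ and $t\ge 2/\theta$, so that $L\le t^5$. Note that $\theta\le1/100$.

**Lemma 5(a).** A Hamming ball of radius $3\theta H$ contains at most $2^Ht^{3\theta H}\le t^{4\theta H}$ words. Choosing words greedily therefore yields at least $t^{(1-4\theta)H}\ge S$ of them.

**Lemma 5(b).** Choose $\beta$ uniformly from $\{0,\ldots,L-1\}^k$. Each block is inactive with probability $\theta/2$, and $|\beta|$ has mean $\mu$. By the law of large numbers, $K\ge L^k/2$ for large $k$. Since $k=\Theta(\log R)$, this gives $K\ge R^\kappa$. Hoeffding's inequality gives

$$\frac I{L^k}\le\exp\Big(-\frac{2(\theta hk/2)^2}{kL^2}\Big)=\exp\Big(-\frac{\theta^4k}{8t^2}\Big)=L^{-\zeta k}.$$

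Hence $I\le(2K)^{1-\zeta}\le 2K^{1-\zeta}$.

**Lemma 5(d).** By the minimality of $k$, we have $t^H=O(S^{1/(1-4\theta)})$. The claim follows because $(1+\theta)/(1-4\theta)<1+6\theta$.

**Lemma 5(c).** For large $t$ we have $n\le s\le4/\zeta$. Since $k=H/t^3$,

$$\ln L^{ks}\le\frac{32\ln^2L}{\theta^4\,t}\,H\le H$$

once $t$ is large. Both $K^s$ and $(2L)^k$ are at most $L^{ks}$. Finally, (d) gives $t^H\le R^2$. So $120^H\le R^{2\log_t120}\le R^{\eta/2}$ for large $t$.

**Inequality (8).** For $z\in Z$, the coordinates of $w_z$ and $w_z/z$ lie in $[0,t^7]$. At such a point each univariate Lagrange polynomial has absolute value at most $t^{7(t-1)}$. A selector $\phi$ is a sum of at most $t^H$ products of at most $H$ of these, so $|\phi|\le t^{7tH}$.

The other factors satisfy

$$\Delta\le t^{tH},\qquad (z_1\cdots z_k)^L\le(2L)^{Lk}\le t^{12tH/\theta},\qquad K,S\le t^H,\qquad R\le t^{H/\rho}.$$

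The sum (7) has at most $RK^{n-1}$ terms. Thus $|V_z|\le t^{c_1tH}$, where $c_1$ depends on $n,\rho,\theta$ but not on $t$.

By Chebyshev's estimate, the product of the primes up to $t^{1+\theta}$ is at least $\exp(t^{1+\theta}/2)$ for large $t$. For large $t$ this exceeds $2t^{c_1t}$. Raising to the power $H$ proves (8).

## Appendix B: Building the Cache

There are $O(NR)$ slices. By Lemma 5, $t^{(1+\theta)H}\le S^{1.06}$ and $120^H\le S^{1/2}$. For each slice we do three things by direct computation. The costs below omit factors polynomial in $\log R$.

1. Interpolate the $K$ polynomials $\sum_{u}x_u(\beta)\phi_{u,\beta}$. Each has at most $t^H$ coefficients. This costs $O(Kt^{2H})$.
2. For each pair $(u,v)$, substitute $w=z\bar u+\bar v$ and collect powers of $z$, obtaining $\Delta e$ or $\Delta e'$. Each monomial in $w$ expands into at most $L^k$ terms. This costs $O(S^2Kt^HL^k)$.
3. For each $z,p,\xi$ and $\alpha$, compute the Taylor coefficient in (9). This costs $O\big((2L)^k\,t^{(1+\theta)H}4^H\cdot Kt^H\big)$.

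Each cost is $O(S^{3.6})$, so a slice takes $O(S^4)$ time with the logarithms restored. The greedy code and the set $D$ of Lemma 4 are also found within $O(S^4)$ time.

Writing the matrices $Y_{j,g}$ takes $O(NRK)$ time. Writing the children takes $O(NR^{1+2\eta})$ time. Both are within $O(NRS^4)$, which is the bound stated in Lemma 3.
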